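# How strong must the glasses be? Representational collapse under rotary encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a decoder-only Transformer with rotary positional encodings (RoPE) can tell apart runs of a repeated token. Fix the depth $L$ and the number $r$ of rotary frequencies $2\pi\alpha_1,\dots,2\pi\alpha_r$. We consider models that compute in exact arithmetic, whose width and attention logits are polylogarithmic in a length $N$, and whose weights are polynomial in $N$ and may be tuned to it. We prove that the best achievable minimum distance between the last-token representations of the runs of lengths $1,\dots,N$ is, up to polylogarithmic factors,
$$\min_{1\le q\le N}\ q^{L-1}\max\{q/N,\ \|q\alpha\|_{\mathbb Z}\},$$
where $\|\cdot\|_{\mathbb Z}$ is the distance to the nearest integer vector. For one irrational $\alpha$, the least depth at which these models avoid polynomial collapse is therefore the irrationality exponent of $\alpha$, rounded up. With base-$10000$ RoPE and head dimension divisible by 16, two layers can write the run length in binary. We also find the best spacing of commas for such models without positional encodings.

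## 1 Introduction

A language model predicts from the final representation of its last token, so it can answer two prompts differently only if these representations differ. Barbero et al. [1] identified *representational collapse*: in a fixed Transformer, a long sequence and the same sequence with its last token repeated receive arbitrarily close representations. They deduce failures of counting, and suggest breaking up long runs with commas.

Their theorem assumes that positional information decays with distance. RoPE [2] need not decay [3], and the appendix of [1] leaves its mathematical treatment open. The theorem also gives no rate, and does not say whether a model designed for a given context length could do better.

In this work, we ask how far apart a small RoPE Transformer can keep *all* run lengths up to $N$. The obstruction turns out to be a shift $q$ after which every rotary plane has almost returned to its starting angle. Each layer after the first can enlarge the resulting gap by a factor of $q$, and no more, up to polylogarithmic factors. We show that there is no other obstruction.

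All our results concern fixed depth and exact arithmetic. Our constructions also fix $r$, and use weights of size $N^{O(1)}$ that depend on $N$. The contributions are as follows.

- **A collapse bound for every choice of frequencies** (Theorem 4.1). It is polynomial in the width and the logits, and only polylogarithmic in the weights.
- **A matching construction** (Theorem 4.2), again for every choice of frequencies. The same method measures the benefit of commas without positional encodings (Corollary 4.3).
- **The exact depth needed** by models of subpolynomial size and logits to avoid polynomial collapse (Section 5) and to count in one forward pass (Section 6).

## 2 Background

We use the Pre-LN architecture of [1], with several heads. A layer maps the states $v_i\in\mathbb R^d$ to $v_i'$ by
$$z_i=v_i+\sum_{\text{heads}}\sum_{j\le i}\operatorname{softmax}_j\big(\langle R^i\mathbf q_i,R^j\mathbf k_j\rangle\big)\,\mathbf u_j,\qquad v_i'=z_i+\psi(\operatorname{norm}(z_i)).$$
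The queries $\mathbf q_i$, keys $\mathbf k_i$ and values $\mathbf u_i$ of each head are affine in $\operatorname{norm}(v_i)$, where $\operatorname{norm}(x)=x/\sqrt{\|x\|_2^2/d+\epsilon_0}$. The matrix $R$ consists of $r$ plane rotations, by the angles $2\pi\alpha_1,\dots,2\pi\alpha_r$. Some angles may be zero, and $\alpha=0$ means no positional encoding (NoPE). Each $\psi$ is a ReLU network with at most five hidden layers. The initial states are token embeddings, and the output after $L$ layers is $y_i=\operatorname{norm}(v_i^{(L)})$.

We measure three resources.

- The *size* $S\ge2$ bounds $d$, the number and dimension of the heads, and the MLP widths.
- The *weight bound* $W\ge2$ bounds all parameters in absolute value, and $1/W\le\epsilon_0\le1$.
- The *logit bound* $B\ge1$ bounds $|\langle R^i\mathbf q_i,R^j\mathbf k_j\rangle|$ for $j\le i$ on the input considered.

Unless stated otherwise, the input is a start token BOS at position 0, followed by $N$ ones. By causality, $y_n$ is the last-token representation of the run of length $n$. Write $|x|$ for the sup norm and $\|x\|_{\mathbb Z}=\min_{m\in\mathbb Z^k}|x-m|$ for $x\in\mathbb R^k$. Define
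$$\operatorname{sep}_N=\min_{1\le n<n'\le N}|y_n-y_{n'}|,\qquad g_L(N)=\min_{1\le q\le N}q^{L-1}\max\{q/N,\|q\alpha\|_{\mathbb Z}\},$$
and $\Gamma=S+B+\log(WN)$. Note that $1/N\le g_L(N)\le1$.

**Collapse and repetition.** Hahn [4] bounds the influence of one token on a fixed softmax model, and Chiang and Cholak [5] show that normalisation can amplify such small signals. Yona et al. [6] prove that a fixed model's representation converges along a run. Closest to our setting, Guo et al. [7] also let the model depend on a horizon $N$. They prove exact collapse under sequentially rounded arithmetic for eventually constant additive biases, a class that excludes RoPE. They also construct a two-layer copier that rotates the values, using a growing number of chosen prime periods. Our collapse bound needs no rounding, and our construction uses whichever query-key frequencies it is given.

**Counting and depth.** Yehudai et al. [8] relate counting to width, and Shaffy et al. [9] find tight weight norms for one layer without positional encodings. Yang et al. [10] prove a depth hierarchy under fixed-precision assumptions. In exact arithmetic, Dooley et al. [11] show that a suitable encoding makes any function of the run length expressible. To our knowledge, the optimal separation for given rotary frequencies and depth has not been determined before.

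**Techniques we build on.** Counting polynomial pieces is a standard route to depth lower bounds; see Telgarsky [12]. Reading $1/i$ from a start token, and comparing counts divided by position, appear in [13, 14]. Our construction uses *bounded remainder sets*, which go back to Hecke and Ostrowski. That parallelepipeds spanned by suitable lattice vectors are such sets is known [15, 16]. We need one at a prescribed scale with polylogarithmic remainder, and obtain it by a random projection in the style of Marstrand and Kaufman.

## 3 Motivating Examples

Two examples explain the formula. Neither is used in the proofs.

### 3.1 Parity from an irrational rotation

Let $\alpha$ be the golden ratio, and mark position $j$ if the fractional part of $j\alpha$ is below $1/2$. The number $c(n)$ of marks up to $n$ is $n/2+O(\log n)$ [17]. Hence $n-2c(n)$ is an integer of size $O(\log n)$ with the same parity as $n$. One layer can place the marks, a second can average them, and a small MLP can then read off the parity. The rotation serves to spread the marks evenly.

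### 3.2 A rotation that nearly repeats

Now suppose that $q\alpha$ is very close to an integer. Along the positions $a,a+q,a+2q,\dots$, the token is constant and the angle hardly moves. After one layer, each of these $q$ classes carries a signal with few breakpoints. Different classes can put their breakpoints at different times, and the next attention layer can collect all of them. This suggests a gain of $q$ per layer.

## 4 Representational Collapse

We first show that no larger gain is possible.

**Theorem 4.1 (Collapse).** *For every $L\ge1$ there is a constant $C$ with the following property. Run a depth-$L$ model on any prefix followed by $N\ge2$ tokens of period $p$, and number these tokens $1,\dots,N$. For every positive multiple $q$ of $p$,*
$$\operatorname{sep}_N\le\Gamma^C\,q^{L-1}\max\{q/N,\|q\alpha\|_{\mathbb Z}\}.$$
*In particular, $\operatorname{sep}_N\le\Gamma^Cg_L(N)$ on a repeated token.*

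The prefix is arbitrary, so instructions or examples placed before the run do not help. The proof also covers GELU, SiLU and gated MLPs. The colliding lengths that it finds differ by $q$, so comparing only lengths $n$ and $n+1$ can miss the collapse.

The bound is attained for all frequencies and lengths.

**Theorem 4.2 (Matching construction).** *For all $L,r\ge1$ there is a constant $C$ with the following property. For every $\alpha\in\mathbb R^r$ and $N\ge3$, some depth-$L$ model with $S\le(\log N)^C$, $B\le C\log N$ and $W\le N^C$ has*
$$\operatorname{sep}_N\ge g_L(N)/(\log N)^C.$$

The construction extends Section 3.1. Where the rotation has no near-period, one layer produces evenly spread marks at about the desired rate. Counting them provides a new frequency. Where there is a near-period $q$, adding this new frequency to $\alpha$ lets the next layer place marks $q$ times more often.

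**How much do commas help?** Replacing $q$ by $pq$ in Theorem 4.1 shows that a pattern of period $p$ raises the bound by at most $p^L$. Without positional encodings, this whole gain is available until the runs between commas become too long.

**Corollary 4.3 (Commas).** *Let $\alpha=0$, $N\ge3$ and $2\le p\le N$, and replace every $p$-th one by a comma. Every depth-$L$ model has $\operatorname{sep}_N\le\Gamma^C\min\{1/p,\,p^L/N\}$. Some model with the resources of Theorem 4.2 has $\operatorname{sep}_N\ge\min\{1/p,\,p^L/N\}/(\log N)^C$.*

For these models, a fixed spacing such as the one tested in [1] leaves the optimal separation at $1/N$, up to polylogarithmic factors. Spacing the commas about $N^{1/(L+1)}$ apart raises it to $N^{-1/(L+1)}$, and no even spacing does better.

## 5 Depth and the Rotary Frequencies

Let $\mu(\alpha)$ be the supremum of those $\nu$ for which $\|q\alpha\|_{\mathbb Z}\le q^{1-\nu}$ for infinitely many $q$. For one irrational number, this is its irrationality exponent. For a rational vector it is infinite. Dirichlet's theorem gives $\mu(\alpha)\ge1+1/r$.

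**Corollary 5.1 (Critical depth).** *For fixed $\alpha$ and $L$,*
$$\limsup_{N\to\infty}\frac{\log(1/g_L(N))}{\log N}=\max\Big\{0,\ 1-\frac{L}{\mu(\alpha)}\Big\}.$$
*Consequently, there are depth-$L$ models, one for each $N$, with $\Gamma=N^{o(1)}$ and $\operatorname{sep}_N\ge N^{-o(1)}$ if and only if $L\ge\mu(\alpha)$.*

The usual frequencies have critical depth two, and every larger critical depth also occurs.

**Proposition 5.2.**

*(a) If $2\pi\alpha_s=10000^{-(s-1)/r}$ and $8\mid r$, then $g_2(N)\ge1/25$ and $g_1(N)\le2N^{-1/(r+1)}$ for all $N$.*

*(b) For each $L\ge1$, some single frequency has $g_{L+1}(N)\ge1/4$ for all $N$, and $g_L(N)\le N^{-1/(L+1)}$ for infinitely many $N$.*

## 6 Counting

Separation is necessary for reading the count from $y_n$ at finite resolution. Widening the last MLP turns our construction into an explicit counter.

**Theorem 6.1 (Counting).** *For all $L\ge2$ and $r\ge1$ there is a constant $C$ with the following property. For every $\alpha\in\mathbb R^r$ and $N\ge3$, some depth-$L$ model with $S\le(\log N)^C/g_L(N)$, $B\le C\log N$ and $W\le N^C$ writes every $1\le n\le N$ in binary. That is, each digit is the sign of a designated coordinate of $y_n$, of magnitude at least $1/2$.*

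Such a model has $\operatorname{sep}_N\ge1$, which by Theorem 4.1 forces $\Gamma\ge g_L(N)^{-1/C}$. So, for fixed $\alpha$, counting in this sense with $\Gamma=N^{o(1)}$ takes exactly $\lceil\mu(\alpha)\rceil$ layers. No fixed depth suffices if $\mu(\alpha)=\infty$.

For the frequencies of Proposition 5.2(a), two layers of polylogarithmic size suffice. For the frequency of part (b), $L+1$ layers of polylogarithmic size suffice, whereas $L$ layers need $\Gamma\ge N^{\Omega(1)}$ for infinitely many $N$.

## 7 Conclusion and Future Work

For fixed-depth RoPE models with a fixed number of frequencies and polylogarithmic size and logits, one arithmetic quantity determines how far collapse on a repeated token can be resisted.

These results describe what can be represented. The constructions use large weights, their constants depend on $L$ and $r$, and we do not claim that training finds them. It remains to determine the optimal dependence on size and logits when these grow polynomially, and the effect of generating intermediate tokens.

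## References

1. F. Barbero et al. Transformers need glasses! Information over-squashing in language tasks. NeurIPS, 2024.
2. J. Su et al. RoFormer: Enhanced Transformer with rotary position embedding. *Neurocomputing*, 2024.
3. F. Barbero et al. Round and round we go! What makes rotary positional encodings useful? arXiv:2410.06205.
4. M. Hahn. Theoretical limitations of self-attention in neural sequence models. *TACL*, 2020.
5. D. Chiang and P. Cholak. Overcoming a theoretical limitation of self-attention. ACL, 2022.
6. I. Yona et al. Interpreting the repeated token phenomenon in large language models. arXiv:2503.08908.
7. A. Guo, T. Huang, C. Yang and Z. Li. Copying under repetition: From prefix matching to position hashing. arXiv:2610.26722.
8. G. Yehudai et al. When can Transformers count to n? arXiv:2407.15160.
9. A. Shaffy, M. Dhakal, S. Shrestha and K. W. Ross. Counting with attention and LayerNorm: Norm scaling and representation geometry. arXiv:2610.16653.
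10. A. Yang, M. Cadilhac and D. Chiang. Knee-deep in C-RASP: A Transformer depth hierarchy. 2025.
11. G. Dooley et al. VC dimension and expressivity of real-valued Transformers. arXiv:2609.31999.
12. M. Telgarsky. Benefits of depth in neural networks. COLT, 2016.
13. A. Kazemnejad et al. The impact of positional encoding on length generalization in Transformers. NeurIPS, 2023.
14. A. Yang and D. Chiang. Counting like Transformers: Compiling temporal counting logic into softmax Transformers. COLM, 2024.
15. S. Grepstad and N. Lev. Sets of bounded discrepancy for multi-dimensional irrational rotation. *GAFA*, 2015.
16. A. Haynes and H. Koivusalo. Constructing bounded remainder sets and cut-and-project sets which are bounded distance to lattices. *Israel J. Math.*, 2016.
17. L. Kuipers and H. Niederreiter. *Uniform Distribution of Sequences*. Wiley, 1974.
18. D. R. Wilhelmsen. A Markov inequality in several dimensions. *J. Approx. Theory*, 1974.
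19. H. F. Blichfeldt. Notes on geometry of numbers. *Bull. AMS*, 1921.
20. J. W. S. Cassels. *An Introduction to the Geometry of Numbers*. Springer, 1959.
21. J. L. Walsh. *Interpolation and Approximation by Rational Functions in the Complex Domain*. AMS, 1935.
22. A. Ya. Khinchin. *Continued Fractions*. University of Chicago Press, 1964.

## Appendix A: Proofs

The proofs appear in the order of the main text.

### A.1 Representational Collapse

Fix $q$ and let $T=\lfloor\min\{N/q,1/\|q\alpha\|_{\mathbb Z}\}\rfloor$. *Class* $a\in\{1,\dots,q\}$ consists of the positions $a+tq$, at *times* $0\le t<T$. We approximate the states of each class by piecewise polynomials in $t$. Pieces are intervals of integers and may be single points.

**Lemma A.1.** *Let $P$ be a polynomial of degree at most $D\ge1$ on an integer interval, and let $U\ge2$ and $0<\delta\le1/2$. Let $\varphi$ be ReLU, GELU or SiLU, or let it be $1/x$ or $x^{-1/2}$ with $P$ taking values in $[1/U,U]$. Then $\varphi\circ P$ is within $\delta$ of a piecewise polynomial whose degree and number of pieces are $O(D\log(U/\delta))$.*

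*Proof.* The function $\varphi$ itself has such an approximation with degree and number of pieces $O(\log(U/\delta))$. For ReLU this is immediate. For the two powers, use Taylor series at the midpoints of dyadic intervals. GELU and SiLU are within $\delta$ of ReLU outside an interval of length $O(\log(1/\delta))$. They are analytic and $O(1+|z|)$ on the strip $|\operatorname{Im}z|\le1$, so Taylor series on unit intervals handle the rest.

Compose this approximation with $P$. A nonconstant $P$ meets each breakpoint at most $D$ times. ∎

**Lemma A.2.** *Let $\Omega$ be the interval $[t_0,t_1]$ or the triangle $\{t_0\le t'\le t\le t_1\}$, where $t_0,t_1$ are integers and $\ell=t_1-t_0\ge12D^2$. If $P$ has total degree at most $D$ and $|P|\le V$ at the integer points of $\Omega$, then $\|\nabla P\|_2\le12D^2V/\ell$ on $\Omega$.*

*Proof.* Put $M=\sup_\Omega|P|$. On a convex body of minimal width $w$, the Markov inequality [18] states that $\|\nabla P\|_2\le4D^2M/w$. Here $w\ge\ell/\sqrt2$, so $\|\nabla P\|_2\le6D^2M/\ell\le M/2$. Every point of $\Omega$ is within distance 1 of an integer point of $\Omega$. Hence $M\le V+M/2$. ∎

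The point of the next lemma is that its bounds do not involve $q$.

**Lemma A.3.** *Suppose that time is split into $K$ intervals, on each of which the rotated queries, rotated keys and values of all classes are polynomials of degree at most $D\ge1$. Suppose that the visible logits are bounded by $B+1$ and all values by $U\ge2$. Then, for each class and $0<\delta\le1/2$, the output of the head is within $\delta$ of a piecewise polynomial with at most $KM$ pieces and degree at most $M$, where $M=(2BD\log(NU/\delta))^{O(1)}$.*

*Proof.* Fix a class $a$ and one of the intervals, written $[t_0-1,t_1]$. Make $t_0-1$ a piece of its own. At a time $t\in[t_0,t_1]$ the query sees two kinds of key.

- Positions up to $a+(t_0-1)q$, including the prefix, give *fixed* keys. Their logits are polynomials in $t$.
- For each $0\le e<q$, the positions $a+t'q-e$ with $t_0\le t'\le t$ form a *moving family*. Each lies in class $a-e$ at time $t'$, or in class $a-e+q$ at time $t'-1$. So the logits and values of the family are polynomials in $(t,t')$.

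All these polynomials have degree at most $2D$. If $t_1-t_0<48D^2$, use single points. Otherwise Lemma A.2 lets us cut $[t_0,t_1]$ into $O(BD^2)$ intervals $J$, so short that each logit varies by at most 1 as $t$, or both $t$ and $t'\le t$, range over $J$.

Fix $J$, with left endpoint $t_J$, and now treat keys with $t'<t_J$ as fixed. Write each logit as $c+\rho$, where $c$ is its value at $t=t_J$, or at $t=t'=t_J$ for a moving family. Then $\rho$ is a polynomial with $|\rho|\le1$. If $Z(t)$ is the softmax denominator, it follows that $1/e\le Z(t)/Z(t_J)\le eN$.

Replace every $e^\rho$ by its Taylor polynomial with relative error at most $\delta/(8U)$. This changes the output by at most $\delta/2$. Summing a polynomial in $(t,t')$ over $t_J\le t'\le t$ gives a polynomial in $t$ of degree at most one higher. After division by $Z(t_J)$, the new numerator and denominator are therefore polynomials of degree $O(D\log(U/\delta))$. The denominator lies in $[1/4,4N]$, and the numerator is at most $4NU$ in absolute value. Apply Lemma A.1 to the reciprocal of the denominator, with accuracy $\delta/(8NU)$. ∎

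**Proof of Theorem 4.1.** Implied constants depend only on $L$. If $T<2$, the claim follows from $|y_n|\le\sqrt d$. Assume $T\ge2$.

View the model as $O(L)$ successive operations: normalisations, affine maps, rotations, attention, activations and, for gated MLPs, products. There is $U=(SW)^{O(1)}$ such that, within distance 1 of its true inputs, each operation is bounded by $U$ and is $U$-Lipschitz in the sup norm. For attention this holds at every length, because softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$.

Keep the prefix states exact. In the classes, apply each operation to the preceding approximation and approximate the result within $\delta$. For a suitable $\delta=1/(NU^{O(1)})$, all accumulated errors, including those in the logits, are at most $1/N$. Also $\log(U/\delta)=O(\Gamma)$.

We now count pieces. Write $q\alpha_s=m_s+\eta_s$ with $m_s\in\mathbb Z$ and $|\eta_s|\le1/T$. The nonzero entries of $R^{a+tq}$ are, up to sign, sines and cosines of $2\pi(a\alpha_s+t\eta_s)$. Each is approximated on all of $[0,T]$ by one Taylor polynomial of degree $O(\Gamma)$. So rotations add no pieces, and neither do affine maps or products. By Lemma A.1, a normalisation or a layer of activations multiplies the number of pieces of each class by $\Gamma^{O(1)}$. All degrees stay $\Gamma^{O(1)}$.

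Since $p\mid q$, the token in each class is constant. The first attention layer therefore has $K=1$ in Lemma A.3. Before each later attention layer, take the common refinement of the $q$ partitions, which costs a factor of at most $q$. Lemma A.3, applied to at most $S$ heads, then costs a factor $\Gamma^{O(1)}$.

Thus $t\mapsto y_{a+tq}$ is within $1/N$ of a function with $\Gamma^{O(1)}q^{L-1}$ polynomial pieces of degree $\Gamma^{O(1)}$. Each coordinate of this function is bounded by $\sqrt d+1$ at integer times and has $\Gamma^{O(1)}q^{L-1}$ monotone stretches. Hence
$$\sum_{t=0}^{T-2}|y_{a+(t+1)q}-y_{a+tq}|\le\Gamma^{O(1)}q^{L-1}.$$
The sum has $T-1\ge\frac13\min\{N/q,1/\|q\alpha\|_{\mathbb Z}\}$ terms, so its smallest term satisfies the claimed bound. ∎

### A.2 The Matching Construction

From here on, constants depend only on $L$ and $r$, and "polylog" means $(\log N)^{O(1)}$.

A *phase* for $\beta\in\mathbb R$ is a function $\xi$ on $\{1,\dots,N\}$ with $\xi(i)\equiv i\beta\pmod 1$. Its *height* is $\max_i|\xi(i)|$. An integer combination of phases is a phase for the same combination of frequencies. We aim to produce phases of polylog height at all scales.

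We use three facts about a lattice of determinant one in $\mathbb R^m$.

- **Blichfeldt [19].** A convex body whose lattice points do not lie in a hyperplane contains at most $m!\operatorname{vol}+m$ of them.
- **Minkowski [20].** The successive minima of a symmetric convex body $\mathcal C$ satisfy $\lambda_1\cdots\lambda_m\operatorname{vol}(\mathcal C)\le2^m$.
- **Mahler [20].** The lattice has a basis inside $m\lambda_m\mathcal C$.

Call $\gamma\in\mathbb R^k$ *spread at scale $\Delta$* if $\|j\gamma\|_{\mathbb Z}\ge1/(4\Delta)$ for all integers $1\le j\le\Delta$.

**Lemma A.4 (Evenly spread marks).** *There is a polylog $H\ge3$ with the following property. Let $k\le r+1$, and let $\gamma\in\mathbb R^k$ be spread at a real scale $\Delta\in[1,N]$. Then there are $\beta\in[1/\Delta,H/\Delta]$, a positive integer $M\le H$, and an invertible $k\times k$ matrix $V$ such that, for every $\sigma\in[0,1]^k$, the function*
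$$f(j)=M\cdot\#\{m\in\mathbb Z^k:\ V(j\gamma-m)\in\sigma+[0,1)^k\}$$
*satisfies $|\beta n-\sum_{j=1}^nf(j)|\le H$ for all $n\ge1$. The entries of $V$ are at most $HN$ in absolute value, and only those $m$ with $|j\gamma-m|\le H$ contribute.*

In particular, $\beta n-\sum_{j\le n}f(j)$ is a phase for $\beta$ of height at most $H$.

*Proof.* Consider the lattice $\Lambda=\{(j,x):j\in\mathbb Z,\ x\in j\gamma+\mathbb Z^k\}$, which has determinant one.

*Step 1: there are few short vectors.* For $1/(4\Delta)\le\rho\le1/2$, let $X_\rho$ be the set of nonzero lattice points with $|j|\le\Delta$ and $|x|\le\rho$. Each has $j\ne0$, and hence $|x|\ge1/(4\Delta)$. We claim that $\#X_\rho=O(\rho\Delta)$.

If $X_\rho$ spans a line, its points are integer multiples of one of them, so there are at most $8\rho\Delta$. Suppose that it spans a space of dimension $m\ge2$. The coordinate $j$ is nonzero on this space, so we can complete it to a coordinate system using $m-1$ coordinates of $x$. Projection onto these coordinates sends $X_\rho$ injectively into a lattice of determinant one. The image spans $\mathbb R^m$ and lies in a centred box of volume $2^m\Delta\rho^{m-1}$. Blichfeldt's bound proves the claim.

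Summing over dyadic $\rho$ gives $\sum_{X_{1/2}}1/|x|=O(\Delta\log N)$.

*Step 2: there is a large empty body.* For $\omega$ uniform in $[-1,1]^k$, we have $\Pr(|\omega\cdot x|\le\tau)\le\tau/|x|$. Take $\tau=c/(\Delta\log N)$ with $c$ small. By a union bound, some $\omega$ makes
$$\mathcal C=\{(j,x)\in\mathbb R^{k+1}:\ |j|\le\Delta,\ |x|\le1/2,\ |\omega\cdot x|\le\tau\}$$
free of nonzero lattice points. The last constraint is a slab of half-width at least $\tau/\sqrt k$, so $\operatorname{vol}(\mathcal C)=\Omega(1/\log N)$. All successive minima are at least 1. By Minkowski's theorem they are all $O(\log N)$, and $\operatorname{vol}(\mathcal C)\le2^{k+1}$. Hence $\Lambda$ has a basis $b_0,\dots,b_k$ in $Q\mathcal C$, with $Q=O(\log N)$.

*Step 3: place one mark on each lattice hyperplane.* Let $e_0=(1,0,\dots,0)$ and write $\Delta e_0=\sum_sa_sb_s$. Since $\Delta e_0\in\mathcal C$, Cramer's rule gives
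$$|a_s|\le(k+1)!\,Q^k\operatorname{vol}(\mathcal C)=O(Q^k).$$
Comparing first coordinates gives $\sum_s|a_s|\ge1/Q$. After reordering and changing a sign, assume $a_0\ge1/((k+1)Q)$. Put $\beta_0=a_0/\Delta$.

Every lattice point can be written as
$$hb_0+\sum_{s\ge1}n_sb_s=\frac h{\beta_0}e_0+\sum_{s\ge1}u_sb_s,\qquad u_s=n_s-\frac{ha_s}{a_0}.$$
Call it a *mark* if $u\in\sigma+[0,1)^k$. For each integer $h$ there is exactly one mark, and its first coordinate is within $2kQ\Delta$ of $h/\beta_0$. The number of marks with $0<j\le n$ therefore differs from $\beta_0n$ by at most $4kQa_0+1$.

The $x$-part of the point is $Eu$, where the columns of $E$ are the $x$-parts of $b_1,\dots,b_k$. The entries of $E$ are at most $Q/2$ in absolute value, and $|\det E|=|\det(e_0,b_1,\dots,b_k)|=\beta_0$. So marks have $|x|\le kQ$, and $V=E^{-1}$ has entries $O(Q^k\Delta)$. Finally take $M=\lceil1/a_0\rceil$ and $\beta=M\beta_0\in[1/\Delta,(1+a_0)/\Delta]$. ∎

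Start with the frequencies $\alpha_1,\dots,\alpha_r$ and $1/(2N)$. In one *round*, we may apply Lemma A.4 to frequencies already obtained, and add the resulting $\beta$.

**Lemma A.5 (Reaching every scale).** *Let $L\ge2$, $g=g_L(N)$ and $\Delta\in[1,N]$. At most $L-1$ rounds, with one application each, yield a frequency $\beta_\Delta\in[g/(2\Delta),H/\Delta]$.*

*Proof.* If $\alpha$ is spread at scale $\Delta$, one round suffices. Otherwise let $q\le\Delta$ be the least positive integer with $\eta=\|q\alpha\|_{\mathbb Z}<1/(4\Delta)$. Let $(q,x)$, with $|x|=\eta$, be the corresponding point in the lattice of $\alpha$. It is primitive, by minimality of $q$. We use the following observation.

$(*)$ If $\Delta\le\Delta'\le1/(4\eta)$, every lattice point $(j,x')$ with $1\le j\le\Delta'$ and $|x'|<1/(4\Delta')$ is a positive integer multiple of $(q,x)$.

Indeed, $qx'-jx$ is an integer vector of norm less than $1/2$, so it vanishes.

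*Improving a frequency.* Suppose that we have $\beta$ with
$$\max\{\eta/q,\ 1/(2N)\}\le\beta\le1/(2\Delta).$$
Put $\Delta'=\max\{\Delta,1/(4q\beta)\}$. Then $\Delta'\le\min\{N,1/(4\eta)\}$ and $\beta\Delta'\le1/2$. If $1\le j\le\Delta'$ and $\|j\alpha\|_{\mathbb Z}<1/(4\Delta')$, then $j\ge q$ by $(*)$, so $1/(4\Delta')\le j\beta\le1/2$. Thus $(\alpha,\beta)$ is spread at scale $\Delta'$. One round gives $\beta'$ with
$$\min\{1/\Delta,\ 4q\beta\}\le\beta'\le H/\Delta.$$
In particular, $\beta'\ge\beta$.

*The first round.* If $4\eta\ge q/N$, then $(*)$ shows that $\alpha$ is spread at scale $1/(4\eta)\in[\Delta,N]$. We obtain $\beta\in[4\eta,H/\Delta]$. If $4\eta<q/N$, we instead improve the initial frequency $1/(2N)$. In both cases,
$$\min\{1/\Delta,\ \max\{\eta,q/N\}\}\le\beta\le H/\Delta.$$

Now improve up to $L-2$ more times, stopping if $\beta>1/(2\Delta)$. The result is at most $H/\Delta$, and at least
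$$\min\Big\{\frac1{2\Delta},\ q^{L-2}\max\{\eta,q/N\}\Big\}\ge\min\Big\{\frac1{2\Delta},\frac gq\Big\}\ge\frac g{2\Delta}.\qquad∎$$

It remains to perform one round per layer. Attention computes averages, so we store each phase divided by the position.

**Lemma A.6 (Implementation).** *Consider $L-1$ rounds, each with $O(\log N)$ applications of Lemma A.4, and any constant $c$. There is a depth-$L$ model of polylog size, with $B=O(\log N)$ and $W=N^{O(1)}$, whose last MLP can output $1/i$ and $\xi(i)/i$ within $N^{-c}$ at every position $1\le i\le N$. Here $\xi$ ranges over one phase of height at most $H$ for each initial or obtained frequency. For $L\ge2$, these outputs are affine functions of that MLP's input. The implied constants may also depend on $c$.*

*Proof.* Every result is written to fresh coordinates. We first ignore normalisation. A single ReLU layer can perform each of the following exactly, with weights $N^{O(1)}$:

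- test a linear inequality whose two sides differ by at least $N^{-O(1)}$;
- take a conjunction of bits;
- multiply a number of size $N^{O(1)}$ by a bit.

*The initial phases.* For $1/(2N)$, use $\xi(i)=i/(2N)$, so that $\xi(i)/i$ is constant.

For $\alpha_s$, choose $\phi_0\in[0,1/24)$ so that every $i\alpha_s$ with $1\le i\le N$ is at least $1/(48N)$ from $\phi_0+\frac1{24}\mathbb Z$. Let $\phi$ range over the 24 points of this set in $[0,1)$. Use a constant query in the $s$-th plane, and a key and value that are nonzero only at BOS. For any integer $\kappa\ge0$, a head can then give BOS the logit $-\kappa\sin2\pi(i\alpha_s-\phi)$ and all other tokens the logit 0. Its output is
$$w_{\kappa,\phi}=\frac{z^\kappa}{z^\kappa+i},\qquad z=e^{-\sin2\pi(i\alpha_s-\phi)}.$$
Comparing $w_{1,\phi}$ with $w_{0,\phi}=1/(i+1)$ gives the sign of the sine, with margin $N^{-O(1)}$. Conjunctions of two such signs identify the unique *active* $\phi$, for which $i\alpha_s-\phi\in(1/12,1/8)$ modulo 1.

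For the active $\phi$, the number $z$ lies in $I_1=[e^{-1/\sqrt2},e^{-1/2}]$. All its higher powers lie in the disjoint interval $I_0=[0,e^{-1}]$. Moreover,
$$F(z)=\phi+\frac{\arcsin(-\log z)}{2\pi}$$
is congruent to $i\alpha_s$ modulo 1, lies in $[0,2]$, and is analytic near $I_1$.

The Bernstein–Walsh theorem [21] states that a function holomorphic near a finite union of disjoint closed real intervals has degree-$D$ polynomial approximations there with error $O(e^{-c'D})$, for some $c'>0$. So, for any prescribed $\delta=N^{-O(1)}$, some $G(z)=\sum_\kappa c_\kappa z^\kappa$ of degree $O(\log N)$ is within $\delta$ of $F$ on $I_1$ and of 0 on $I_0$. Expanding $G$ in Chebyshev polynomials on $I_0$ shows that $|c_\kappa|\le N^{O(1)}$. For $i\ge2$, the geometric series gives
$$\sum_\kappa c_\kappa w_{\kappa,\phi}=\sum_{m\ge1}\frac{(-1)^{m-1}G(z^m)}{i^m},$$
which is within $\delta$ of $F(z)/i$. Using the constant 1 in place of $F$ gives $1/i$.

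This takes $O(\log N)$ heads. Three hidden layers compute the signs, identify the active $\phi$, and select its output. Positions 0 and 1 are recognised from $1/(i+1)$. At position 1 the required values are supplied as constants, and at position 0 they are set to zero.

*One round.* Suppose that $1/j$ and $\xi(j)/j$ are available, where $\xi$ is a vector of phases for $\gamma$ of height at most $H$. The function of Lemma A.4 is
$$f(j)=M\sum_{m\in\mathbb Z^k,\ |m|\le2H}\mathbf 1\big[V(\xi(j)-m)\in\sigma+[0,1)^k\big].$$
Over all $j\le N$, only $N\cdot\mathrm{polylog}$ numbers are tested. We can therefore choose $\sigma$ so that every test has margin $N^{-O(1)}$. After division by $j$, each test is linear in the available quantities. Two hidden layers of polylog width compute $f(j)$ exactly. The first MLP thus uses at most five hidden layers, and later ones at most two.

In the next layer, use $f$ as the value. Use the key above, and select the query for the active $\phi$ of $\alpha_1$, with $\kappa$ a large multiple of $\log N$. BOS has logit at most $-\kappa/2$, and all other logits are zero. The head returns $\frac1i\sum_{j=1}^if(j)$ to any prescribed inverse-polynomial accuracy. Subtracting this from $\beta$ gives the new phase divided by $i$.

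The margins depend only on the exact phases, so we can fix them first and choose $\delta$ and $\kappa$ afterwards.

*Normalisation.* All stored numbers are $N^{O(1)}$. Add a constant coordinate $A=N^{C'}$ to the embeddings. Each normalisation then multiplies by $\sqrt d/A$, with relative error $N^{O(1)}/A^2$. The next affine map undoes this factor. For large $C'$ the error is below every margin and required accuracy. ∎

**Proof of Theorem 4.2.** Write $g=g_L(N)$. For $L\ge2$, run Lemma A.5 in parallel for all powers of two $\Delta\le N$. For $L=1$, keep only the initial phases. We claim that, for $1\le n<n'\le N$, some phase differs at $n$ and $n'$ by at least $g/(8H)$. Put $D=n'-n$.

- If $L=1$, some initial phase differs by at least $\max\{\|D\alpha\|_{\mathbb Z},D/(2N)\}\ge g/2$.
- If $4HD>N$, the phase $i/(2N)$ differs by more than $1/(8H)$.
- Otherwise, take a power of two $\Delta\in[2HD,4HD)$. Then $g/(8H)\le\beta_\Delta D\le1/2$, so the phase for $\beta_\Delta$ differs by at least $g/(8H)$.

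Let $h(i)$ be the vector consisting of a leading 1 followed by all the numbers $\xi(i)/H$. By Lemma A.6, the last MLP can write $A'h(i)/i$ to high accuracy. Take $A'=N^{O(1)}$ large enough to dominate the rest of the state. Then $y_i$ is within any prescribed $N^{-c}$ of $\sqrt d\,h(i)/\|h(i)\|_2$, padded with zeros.

The leading coordinate of this vector is at least 1 and is its largest in absolute value. Dividing by it recovers $h(i)$, and at most doubles distances. Hence $\operatorname{sep}_N\ge g/(16H^2)-2N^{-c}$. Since $g\ge1/N$, a large $c$ completes the proof. ∎

**Proof of Corollary 4.3.** Theorem 4.1 with $q=p$ gives the bound $\Gamma^Cp^L/N$. For $p\ge3$, applying it with $q=1$ to the first $p-1$ ones gives $\Gamma^C/(p-1)$. For $p=2$ that bound is trivial.

For the construction, add a first-layer head that gives BOS the logit $-C\log N$ and averages the comma indicator. It returns $\lfloor i/p\rfloor/i$ to the required accuracy. This supplies the phase $i/p-\lfloor i/p\rfloor$, divided by $i$. Now run the rounds and the proof of Theorem 4.2 with the frequency $1/p$ in place of $\alpha$. In the formula for $g_L$, nonmultiples of $p$ contribute at least $1/p$, and multiples contribute at least $p^L/N$. ∎

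### A.3 Depth and Counting

**Proof of Corollary 5.1.** Write $\mu=\mu(\alpha)$. Suppose that $L<\nu<\mu$. Infinitely many $q$ satisfy $\|q\alpha\|_{\mathbb Z}\le q^{1-\nu}$. For these, $N=\lceil q^\nu\rceil$ gives $g_L(N)\le q^{L-\nu}=N^{L/\nu-1+o(1)}$.

Suppose instead that $\nu>\max\{\mu,L\}$ is finite. Then $\|q\alpha\|_{\mathbb Z}\ge cq^{1-\nu}$ for all $q$, for some $c\in(0,1]$ depending on $\alpha$ and $\nu$. Splitting at $q=N^{1/\nu}$ gives
$$g_L(N)\ge c\min_q\max\{q^L/N,\ q^{L-\nu}\}\ge cN^{L/\nu-1}.$$
Together with $1/N\le g_L(N)\le1$, these bounds prove the formula. The second assertion follows from Theorems 4.1 and 4.2. ∎

**Proof of Proposition 5.2.** (a) Put $\alpha'=\alpha_{1+r/8}=1/(2\pi\sqrt{10})$, so that $\alpha_1=\sqrt{10}\,\alpha'$. Let $\eta=\|q\alpha\|_{\mathbb Z}$, and let $m,m'\in[0,q]$ be the integers nearest to $q\alpha'$ and $q\alpha_1$. If $m=0$, then $\eta\ge\alpha'>1/25$. Otherwise
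$$1\le|10m^2-m'^2|=|\sqrt{10}\,m-m'|\,(\sqrt{10}\,m+m')\le5\eta\cdot5q.$$
In both cases $q\eta\ge1/25$, which bounds $g_2$. For $Q=\lfloor N^{1/(r+1)}\rfloor$, Dirichlet's theorem gives $q\le Q^r$ with $\|q\alpha\|_{\mathbb Z}\le1/Q$. Hence $g_1(N)\le1/Q$.

(b) Define $\alpha$ by the partial quotients $a_{k+1}=q_k^{L-1}$, where $q_k$ are the denominators of its convergents. Then $q_k^L\le q_{k+1}\le2q_k^L$. Standard estimates [22] give $\|q_k\alpha\|_{\mathbb Z}\le1/q_{k+1}$, and $\|q\alpha\|_{\mathbb Z}\ge1/(2q_{k+1})$ for $q_k\le q<q_{k+1}$. The second estimate yields $q^L\|q\alpha\|_{\mathbb Z}\ge1/4$ for all $q$. The first yields $g_L(N)\le1/q_k$ at $N=q_k^{L+1}$. ∎

**Proof of Theorem 6.1.** Obtain the frequencies $\beta_\Delta$ as in the proof of Theorem 4.2. Fix $1\le b\le\lceil\log_2(N+1)\rceil$, and start with the remainder $\rho=2^{-b}$. For each power of two $\Delta\le N$, in increasing order, subtract $\lfloor\rho/\beta_\Delta\rfloor\beta_\Delta$ from $\rho$.

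Before the step for $\Delta$ we have $0\le\rho\le2H/\Delta$, so the multiplier is at most $4H/g$. The final remainder is at most $2H/N$, and $i\rho$ is a phase for it of height at most $2H$. Adding up gives a phase $\xi_b$ for $2^{-b}$, of height $O(H^2\log N/g)$. By Lemma A.6, $\xi_b(i)/i$ is an affine function of the last MLP's input, to any prescribed inverse-polynomial accuracy.

The digit of $i$ with weight $2^{b-1}$ equals 1 exactly when the fractional part of $\xi_b(i)+2^{-b-1}$ exceeds $1/2$. This indicator is a signed sum of $O(H^2\log N/g)$ threshold tests. Each has margin at least $2^{-b-1}$, because $\xi_b(i)\in2^{-b}\mathbb Z$. After dividing the tests by $i$, one hidden layer computes all digits exactly.

Write the digits as $\pm A'$, with $A'=N^{O(1)}$ dominating the rest of the state. After the final normalisation, each has the correct sign and magnitude at least $1/2$. ∎
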